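# A Short Proof of the Fletcher–Rangan–Goyal Necessary Condition for Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fletcher, Rangan and Goyal gave a number of noisy Gaussian measurements below which maximum likelihood (ML) detection of the support of a $k$-sparse vector in $\mathbb R^n$ succeeds with probability tending to zero. This paper proves their theorem with one projection, one inequality and one Gaussian integral. The inequality, which bounds a maximum by an $\ell^p$ norm, is borrowed from Arimoto's converse in channel coding. No tail bound, extreme value limit or law of large numbers is used. The proof gives a slightly larger threshold and an explicit bound on the success probability at every problem size. As in the original proof, the asymptotic conclusion requires $n-k\to\infty$. This condition is missing from the printed statement, and we show that it cannot be omitted. A short proof of the companion sufficient condition for thresholding is also given.**

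***Index Terms*—compressed sensing, maximum likelihood estimation, random matrices, sparsity, strong converse, subset selection, thresholding**

## I. INTRODUCTION

Suppose that a vector $x\in\mathbb R^n$ with $k$ nonzero entries is observed through $m$ noisy linear measurements $y=Ax+d$, and that the positions of those entries are to be found. Given unlimited computation, one can try every set of $k$ columns of $A$ and keep the set that fits $y$ best. For white Gaussian noise this is the ML detector.

The main theorem of Fletcher, Rangan and Goyal [1, Thm. 1] identifies a regime in which this search fails. Let $A$ and $d$ have i.i.d. Gaussian entries, and let $\mathsf{SNR}_{\min}$ be the signal-to-noise ratio (SNR) of the weakest nonzero entry. If

$$
m<\frac{2(1-\delta)}{\mathsf{SNR}_{\min}}\log(n-k)+k-1 \tag{1}
$$

for a fixed $\delta>0$, then the probability of correct detection tends to zero as $k$ and $n-k$ tend to infinity. Our purpose is to give a short, self-contained proof that keeps the constant 2, the additive term $k-1$, and the convergence to zero.

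### A. Related Work

The proof in [1] exchanges the weakest true column for an incorrect one and compares the energy lost with the largest energy gained. The two energies are analyzed separately. This takes five lemmas: a deterministic condition for success, the identification of a beta distribution, and three limit theorems for extremes of chi-squared and beta variables. A preliminary reduction to the case of many measurements is also needed.

Other converses treat support recovery as a decoding problem [2]–[5]. Wainwright [2] and Wang, Wainwright and Ramchandran [3] use Fano's inequality. The result of [3] covers all detectors and non-Gaussian matrices, and it already contains a threshold of essentially $2\log(n-k+1)/\log(1+\mathsf{SNR}_{\min})$. However, it only keeps the error probability away from zero, and $k-1$ enters through a maximum rather than a sum. Scarlett and Cevher [5] obtain error probabilities tending to one by combining a threshold bound on the information density with a concentration inequality. Their thresholds for the linear model have no additive term $k-1$.

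The proof below joins two existing ideas. Restricting attention to exchanges of the weakest column, and projecting out the other true columns, comes from [1]. The same $n-k+1$ candidates appear in [3]. Bounding a maximum of likelihoods by an $\ell^p$ norm and averaging over a random codebook is due to Arimoto [6]. The resulting integral is the one defining Gallager's function for Gaussian inputs [7]. Polyanskiy and Verdú [8] interpret Arimoto's bound through Rényi divergence, and Venkataramanan and Johnson [9] apply a related bound to mean-squared error in compressed sensing. Our contribution is the observation that Arimoto's step replaces all of the asymptotic analysis in the proof of [1, Thm. 1].

### B. Preview of Main Results

Theorem 1 shows that, in the Gaussian model, condition (1) with $0<\delta<1$ limits the success probability of ML to

$$
(n-k+1)^{-\delta^2/4}.
$$

This holds for every $k$-sparse $x$ with $1\le k<n$. It gives the necessary condition of [1] whenever $n-k\to\infty$, whether or not $k$ grows. Table I compares the available arguments. Theorem 2 is a finite-size form of the second result of [1], a sufficient condition for thresholding in the same model.

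**TABLE I. Converse arguments based on the weakest entry**

| Source | Main tools | Success probability | Additive $k-1$ |
|---|---|---|---|
| [1] | Chi-squared and beta tail bounds, limits of maxima | Tends to 0 | Yes |
| [3] | Fano's inequality, maximum entropy | Bounded away from 1 | No |
| [5] | Information density threshold, concentration | Tends to 0 | No |
| Theorem 1 | $\ell^p$ bound on a maximum, one Gaussian integral | At most $(n-k+1)^{-\delta^2/4}$ | Yes |

### C. Paper Organization

Section II fixes the model. Sections III and IV state and discuss the results for ML and for thresholding, and Section V concludes. The proofs are in the Appendix and rely on none of the cited results.

## II. PROBLEM STATEMENT

We use the model of [1]. Let $1\le k<n$, and let $x\in\mathbb R^n$ be a deterministic vector whose support $I_{\rm true}$ has $k$ elements. The observation is

$$
y=Ax+d, \tag{2}
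$$

where all entries of $A\in\mathbb R^{m\times n}$ and $d\in\mathbb R^m$ are independent $\mathcal N(0,1/m)$ variables. The columns of $A$ are $a_1,\dots,a_n$. A prime denotes transposition, and logarithms are natural.

### A. Normalizations

With this scaling, the total SNR, the SNR of the weakest entry, and the minimum-to-average ratio are

$$
\mathsf{SNR}=\|x\|^2,\qquad
\mathsf{SNR}_{\min}=\min_{j\in I_{\rm true}}x_j^2,\qquad
\mathsf{MAR}=\frac{k\,\mathsf{SNR}_{\min}}{\mathsf{SNR}}.
$$

Thus $1/\mathsf{SNR}_{\min}$ may be read everywhere as $k/(\mathsf{MAR}\cdot\mathsf{SNR})$.

### B. Review of ML Detection

Write $P_J$ for the orthogonal projection onto the span of $\{a_j:j\in J\}$. The estimate $\hat I_{\rm ML}$ is a $k$-element set $J$ maximizing $\|P_Jy\|^2$. Equivalently, it minimizes the distance from $y$ to that span. Ties are broken uniformly at random.

If $m\le k$, any $k$ columns almost surely span $\mathbb R^m$. All sets then tie, and the success probability is $1/\binom nk$.

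If $m>k$, ties have probability zero. Indeed, distinct $k$-element sets $J_1,J_2$ almost surely have distinct spans. Then $\|P_{J_1}y\|^2-\|P_{J_2}y\|^2$ is a nonzero quadratic form in $y$, and $y$ has a density given $A$.

## III. NECESSARY CONDITION FOR SPARSITY RECOVERY

*Theorem 1:* In the model (2), let $0<\delta<1$ and suppose that

$$
m\le\frac{2(1-\delta)\log(n-k+1)}{\log(1+\mathsf{SNR}_{\min})}+k-1. \tag{3}
$$

Then

$$
\Pr\big(\hat I_{\rm ML}=I_{\rm true}\big)\le (n-k+1)^{-\delta^2/4}. \tag{4}
$$

In particular, the success probability tends to zero along any sequence of problems in which $n-k\to\infty$ and (1) holds for a fixed $\delta>0$.

*Proof:* See Appendix A. ∎

*Remarks:*

1) The last assertion is the necessary condition of [1]. It places no restriction on how $\mathsf{SNR}$ and $\mathsf{MAR}$ vary with $n$, and it drops the hypothesis $k\to\infty$.

2) The printed statement of [1, Thm. 1] lists only $k\to\infty$, but its proof also uses $n-k\to\infty$, in equations (33) and (37) there. Read without that condition, the statement is false. Appendix C shows that whenever $n-k\ge2$, some $m$ and $x$ satisfy (1) with $\delta=1/2$ and give a success probability above $1/(2(n-k+1))$. So $k=n-2$ yields a counterexample, as does any sequence in which $n-k$ takes one value $c\ge 2$ infinitely often. In the remaining case $n-k=1$, condition (1) forces $m<k$, and the success probability is $1/n$. Hence every sequence $k(n)$ for which the printed statement is true is covered here.

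3) The two terms in (3) come from separate steps of the proof. Fitting the amplitudes of the $k-1$ stronger entries uses up $k-1$ dimensions. What remains is a choice among $n-k+1$ random codewords, observed through $m-k+1$ uses of a Gaussian channel of capacity $\frac12\log(1+\mathsf{SNR}_{\min})$.

4) The proof is short because it never estimates the score of the best incorrect column. That estimate requires a lower bound on a tail probability and accounts for most of the lemmas in [1]. Here we use only that the decision regions are disjoint and treat the candidates symmetrically. The method of [5] could also be applied after the projection, but it would need both a threshold lemma and a concentration estimate. The present argument needs neither.

## IV. SUFFICIENT CONDITION WITH THRESHOLDING

The second theorem of [1] concerns the estimate

$$
\hat I_{\rm thresh}=\big\{j:\ |a_j'y|^2/\|a_j\|^2>\mu\big\},
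$$

where $\mu>0$ is a deterministic level. It is expressed through the quantity

$$
L=\big(\sqrt{\log(n-k)}+\sqrt{\log k}\big)^2 .
$$

*Theorem 2:* In the model (2), let $n\ge3$ and $\delta>0$, and suppose that

$$
m\ge\frac{2(1+\delta)(1+\mathsf{SNR})\,L}{\mathsf{SNR}_{\min}}. \tag{5}
$$

Put

$$
u=\frac{\sqrt{1+\delta}-1}{3}\sqrt{2L},\qquad
\mu=\frac{1+\mathsf{SNR}}{m}\Big(\sqrt{2\log(n-k)}+u\Big)^2 .
$$

Then

$$
\Pr\big(\hat I_{\rm thresh}\ne I_{\rm true}\big)\le 4e^{-u^2/2}+2/u^2. \tag{6}
$$

*Proof:* See Appendix B. ∎

*Remarks:*

1) Since $L\ge\log(k(n-k))\ge\log(n-1)$, the right side of (6) tends to zero as $n\to\infty$ with $\delta$ fixed. This gives [1, Thm. 2], again without the hypothesis $k\to\infty$.

2) The split of each correlation into signal and interference follows [1]. Beta variables are avoided because the interference term is exactly Gaussian. Conditional Gaussianity of normalized correlations is also used by Ndaoud and Tsybakov [10]. Chi-squared tail bounds are avoided because one second moment controls the effect of all the column norms together.

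## V. CONCLUSIONS

Both theorems of [1] have short proofs that give explicit bounds for Gaussian matrices and noise.

- *ML detection.* After the stronger entries are projected out, symmetry bounds the success probability by a Gaussian integral. Under (3) with $\delta$ fixed, this bound decays as a power of $n-k+1$.
- *Thresholding.* The sufficient condition (5) follows from a Gaussian union bound and Markov's inequality.

Theorem 1 accounts only for errors in the weakest position, and we do not claim that its threshold is sufficient. The proof also uses the rotational invariance of the columns, so retaining the additive term $k-1$ for non-Gaussian matrices would need a further argument.

## APPENDIX

### A. Proof of Theorem 1

Write $N=n-k+1$, $r=m-k+1$ and $s=\mathsf{SNR}_{\min}$. If $m\le k$, the success probability is $1/\binom nk\le1/N$, and (4) holds. Assume therefore that $m>k$, so that ties have probability zero.

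*1) Projection:* Label the indices so that $I_{\rm true}=\{1\}\cup K$, with $K=\{N+1,\dots,n\}$ and $x_1^2=s$. Condition on the columns indexed by $K$. Their span $V$ almost surely has dimension $k-1$. Let the rows of $U\in\mathbb R^{r\times m}$ be an orthonormal basis of $V^\perp$. Then

$$
g_j=\sqrt m\,Ua_j\quad(1\le j\le N),\qquad w=\sqrt m\,Ud
$$

are independent standard Gaussian vectors in $\mathbb R^r$, and

$$
z:=\sqrt m\,Uy=x_1g_1+w .
$$

The distance from $y$ to $V+\mathbb Ra_j$ is $\min_c\|U(y-ca_j)\|$, which is $m^{-1/2}$ times the distance from $z$ to the line $\mathbb Rg_j$. Let $D_j$ be the set of points of $\mathbb R^r$ strictly closer to $\mathbb Rg_j$ than to any of the other $N-1$ lines. These sets are disjoint, and ML succeeds only if $z\in D_1$.

*2) Bound on $\Pr(z\in D_1)$:* Let $\phi$ be the standard Gaussian density on $\mathbb R^r$, and put $f_j(v)=\phi(v-x_1g_j)$. Given $g_1,\dots,g_N$, the vector $z$ has density $f_1$. For any $p>1$,

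$$
N\Pr(z\in D_1)
\overset{(a)}{=}\mathbf E\sum_{j=1}^N\int_{D_j}f_j(v)\,dv
\overset{(b)}{\le}\int\mathbf E\max_jf_j(v)\,dv
\overset{(c)}{\le}\int\big(N\,\mathbf E[f_1(v)^p]\big)^{1/p}dv . \tag{7}
$$

Here (a) holds because the $g_j$ are exchangeable, and (b) because the $D_j$ are disjoint. Step (c) is $\max_jf_j\le(\sum_jf_j^p)^{1/p}$ followed by Jensen's inequality.

Put $\tau=1+ps$. Completing the square,

$$
p\|v-x_1g\|^2+\|g\|^2=\frac p\tau\|v\|^2+\tau\Big\|g-\frac{px_1}{\tau}v\Big\|^2 ,
$$

so integration over $g$ gives $\mathbf E[f_1(v)^p]=\tau^{-r/2}\phi(v/\sqrt\tau)^p$. Since $\int\phi(v/\sqrt\tau)\,dv=\tau^{r/2}$, inequality (7) becomes

$$
\Pr(z\in D_1)\le\left(\frac{(1+ps)^{r/2}}{N}\right)^{1-1/p}. \tag{8}
$$

*3) Choice of $p$:* Take $1/p=1-\delta/2$. By Bernoulli's inequality and (3),

$$
(1+ps)^{r/2}\le(1+s)^{pr/2}\le N^{p(1-\delta)}\le N^{1-\delta/2},
$$

where the last step uses $1-\delta\le(1-\delta/2)^2$. The right side of (8) is therefore at most $N^{-\delta^2/4}$, which proves (4).

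Finally, if (1) holds for some $\delta>0$, it holds for every smaller $\delta$, so we may take $\delta<1$. It then implies (3), because $\log(1+s)\le s$. This proves the last assertion. ∎

### B. Proof of Theorem 2

Let $\sigma^2=1+\mathsf{SNR}$ and $t=\sqrt{2\log(n-k)}+u$. Index $j$ is selected exactly when $|T_j|>t$, where

$$
T_j=\frac{\sqrt m\,a_j'y}{\sigma\|a_j\|}=\frac{\sqrt m\,x_j}{\sigma}+R_j+Z_j,
$$

$$
R_j=\frac{\sqrt m\,x_j}{\sigma}\big(\|a_j\|-1\big),\qquad
Z_j=\frac{\sqrt m\,a_j'(y-x_ja_j)}{\sigma\|a_j\|}.
$$

The vector $y-x_ja_j$ is independent of $a_j$ and has i.i.d. $\mathcal N(0,(\sigma^2-x_j^2)/m)$ entries. Hence $Z_j$ is a centered Gaussian variable of variance at most 1, and $\Pr(|Z_j|\ge b)\le2e^{-b^2/2}$ for $b\ge0$. By the union bound,

$$
\max_{j\notin I_{\rm true}}|Z_j|<t,\qquad
\max_{j\in I_{\rm true}}|Z_j|<\sqrt{2\log k}+u \tag{9}
$$

except with probability at most $4e^{-u^2/2}$.

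Next, $\mathbf E(\|a_j\|-1)^2\le\mathbf E(\|a_j\|^2-1)^2=2/m$. Therefore $\mathbf E\sum_jR_j^2\le2\|x\|^2/\sigma^2\le2$, and Markov's inequality gives

$$
\max_j|R_j|<u \tag{10}
$$

except with probability at most $2/u^2$.

Suppose that (9) and (10) hold. For $j\notin I_{\rm true}$ we have $|T_j|=|Z_j|<t$. For $j\in I_{\rm true}$, condition (5) gives $\sqrt m\,|x_j|/\sigma\ge\sqrt{2L}+3u$, and so

$$
|T_j|>\sqrt{2L}+3u-u-\big(\sqrt{2\log k}+u\big)=t .
$$

Thus $\hat I_{\rm thresh}=I_{\rm true}$, which proves (6). ∎

### C. The Case of Bounded $n-k$

This example supports Remark 2 of Section III and is not used in either proof. Fix $n$ and $k$ with $n-k\ge2$, and let $m=k+1$. In the notation of Appendix A, take $x_1=\epsilon>0$ and $x_i=B\ge\epsilon$ for $i\in K$. Condition (1) holds with $\delta=1/2$ whenever $\epsilon^2<\frac12\log2$.

Here $r=2$. The $N$ lines are almost surely distinct, so the open sets $D_j$ cover the plane up to a null set. By symmetry, $\Pr(w\in D_1)=1/N$. Fatou's lemma then gives

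$$
\liminf_{\epsilon\to0}\Pr(\epsilon g_1+w\in D_1)\ge1/N .
$$

Fix $\epsilon$ small enough that (1) holds and $\Pr(z\in D_1)>1/(2N)$. This probability does not depend on $B$.

Now let $B\to\infty$. If a $k$-element set $J$ contains $K$, the distance from $y$ to its span does not depend on $B$. If $J$ omits an index of $K$, then $\sum_{i\in K}a_i$ almost surely lies outside its span, and that distance tends to infinity. The success probability of ML therefore converges to $\Pr(z\in D_1)$, and it exceeds $1/(2N)$ for all large $B$. ∎
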